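# Conditioning diffusions with unbounded drift on partial observations: sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchand represented a uniformly elliptic diffusion, conditioned on finitely many linear observations, as a weighted bridge, and stated the formula for all locally Lipschitz non-explosive drifts. We show that in this generality it can fail at some observed values: the weight may have infinite mean, even for a cubic drift and additive noise. Keep his assumptions on the noise, and let $M$ be the total number of observed scalars. The formula holds at every value if the drift along the path is bounded in $L^p$ for some $p>M$. If $2\le p\le M$, it holds outside a set of Hausdorff dimension at most $M-p$. For drifts of growth $g$, with $g(r)/r$ nondecreasing, it holds at every value if $\int_{\sqrt{\log R}}^R dr/g(r)\to\infty$, a condition strictly stronger than Osgood's. Whenever one direction is never observed, examples with additive noise show that all three statements are sharp.

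## 1 Introduction

Consider the $n$-dimensional diffusion
$$dx_t=b_t(x_t)\,dt+\sigma_t(x_t)\,dw_t,\qquad x_0=u,\quad 0\le t\le T,\tag{1}$$
where $\sigma$ is $C_b^{1,2}$ and $a=\sigma\sigma^*$ is uniformly elliptic. Delyon and Hu [7] wrote its law given $x_T$ as a weighted law of an explicit bridge. Marchand [9] did the same for the partial observations
$$V=V(x)=(L_kx_{T_k})_{1\le k\le N}\in\mathbb R^M,\qquad M=m_1+\dots+m_N.$$
Here $0=T_0<T_1<\dots<T_N=T$, and $L_k$ has $m_k$ orthonormal rows. With the bridge $y$ and the weight $W$ recalled in Section 2, his formula reads
$$\mathbb E[f(x)\mid V=v]=\frac{\mathbb E[f(y)W]}{\mathbb E[W]}.\tag{2}$$
Theorem 1 of [9] proves it for $b\in C_b^{1,2}$. Theorem 3 of [9] states it for every locally Lipschitz, locally bounded, non-explosive drift, and the value $v$ is arbitrary throughout that paper.

The Girsanov argument for this extension gives (2) for almost every $v$. With complete observations the distinction is harmless, because transition densities are locally regular. With partial observations, $\mathbb E[W]$ is an integral of transition densities over unbounded affine spaces, and it can diverge.

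Our purpose is to find how far (2) extends. As a first illustration, take
$$dU=dw^1,\qquad dH=U^2H\,dt+dw^2,\qquad dZ=-H^2Z\,dt+dw^3,\tag{3}$$
started from $(0,1,0)$. This system does not explode. If $Z$ is observed at a single time $t\le1$, then (2) holds at every value. If $Z$ is observed at the four times $\frac14,\frac12,\frac34,1$, then $\mathbb E[W]=\infty$ at $v=0$, and no version of the conditional law is weakly continuous there (Theorem 4).

So the observations must be counted together. Put $B_p=\sup_{t\le T}\mathbb E|b_t(x_t)|^p$. We prove
$$\boxed{\ B_p<\infty\text{ for some }p>M\ \Longrightarrow\ (2)\text{ holds at every }v\ }$$
and we bound the dimension of the exceptional set by $M-p$ when $2\le p\le M$ (Theorem 1). If some direction is never observed, the implication fails for $p=M$ and the dimension bound is attained (Theorem 2). For such schemes we also find the exact condition on the growth of $b$, among rates $g$ with $g(r)/r$ nondecreasing (Theorem 3). Every finite product $r\log r\log\log r\cdots$ is allowed. The infinite product still prevents explosion, but it is not allowed.

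Later work on partial observations by Bierkens, van der Meulen and Schauer [3] assumes globally Lipschitz coefficients and a smooth observation density. Ruzayqat and Awadelkarim [11] show that the Delyon–Hu weights can have infinite variance. Our examples concern the mean.

The closest positive results concern densities at a single time. Integrability of the drift to a sufficiently high power, depending on the dimension, is a classical regularity condition for Fokker–Planck equations [4]. It applies to a projection of $x_t$ when, for instance, $\sigma$ is constant. The freezing method of Fournier and Printems [8], developed in [6, 10], allows variable $\sigma$ and gives Besov regularity; in [10] it reaches Hölder regularity only in dimension one. We need pointwise control at several times jointly, so we must move each observation without changing the later path. For this we borrow Wang's couplings by change of measure [12, 13].

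Section 2 recalls the bridge and sets up this coupling. Section 3 contains the results. The proofs of the lemmas are in the appendix.

**Notations.** A drift is *admissible* if it is measurable, locally bounded, locally Lipschitz in space uniformly in time, and (1) does not explode on $[0,T]$.

The uniform norm of a path is $\|\cdot\|$. The class $\mathcal F$ consists of the 1-Lipschitz functions of the path with values in $[0,1]$. It contains $\psi_R(\omega)=\min(1,(R-\|\omega\|)_+)$. The closed cube with centre $v$ and side $\ell$ is $Q(v,\ell)$. We set
$$\nu_f(A)=\mathbb E[f(x)\mathbf 1_{V\in A}],\qquad \bar\nu_f(v,\ell)=\ell^{-M}\nu_f(Q(v,\ell)),$$
and drop the index when $f=1$. Finally, $\Delta=\frac14\min_k(T_k-T_{k-1})$, dimension means Hausdorff dimension, and the constants $c,C>0$ may change from line to line.

## 2 Bridges and shifted paths

### Bridges

Fix $0<\varepsilon_k\le T_k-T_{k-1}$. Write $A^k=(L_kaL_k^*)^{-1}$ and $z^k_t=L_ky_t-v_k$, with coefficients evaluated along $y$. The bridge solves
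$$dy_t=\sigma_t\,d\tilde w_t-\sum_k a_tL_k^*A_t^k\frac{z_t^k}{T_k-t}\mathbf 1_{(T_k-\varepsilon_k,T_k)}(t)\,dt,\qquad y_0=u.$$
Its drift is almost surely absolutely integrable [9, Lemma 1]. The weight is $W=\varphi\,G^b$, where
$$\varphi=\prod_k\frac{(\det A^k_{T_k})^{1/2}}{(2\pi\varepsilon_k)^{m_k/2}}\exp\Big\{-\frac{(z^{k*}A^kz^k)_{T_k-\varepsilon_k}}{2\varepsilon_k}-\int_{T_k-\varepsilon_k}^{T_k}\frac{z^{k*}dA^k\,z^k+\sum_{i,j}d\langle A^k_{ij},z^k_iz^k_j\rangle}{2(T_k-t)}\Big\},$$
$$G^b=\exp\Big\{\int_0^Tb^*a^{-1}dy-\frac12\int_0^Tb^*a^{-1}b\,dt\Big\}.$$
Up to a constant, this is the weight of [9, Theorem 3] with auxiliary drift $\hat b=0$. Set
$$\mu_v(f)=\mathbb E[f(y)W],\qquad \rho(v)=\mu_v(1)\in(0,\infty],\qquad \mathcal S=\{v:\rho(v)=\infty\}.$$

We call $v$ *regular* if $\rho(v)<\infty$ and $\mathscr L(x\mid V\in Q(v,\ell))$ converges weakly to $\mu_v/\rho(v)$ as $\ell\to0$. This is what we mean by "(2) holds at $v$".

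We use Marchand's result for bounded drifts in the following form.

**Theorem M** ([9, Theorem 1]). *Let $b\in C_b^{1,2}$, and let $f$ be a bounded continuous function of the positions at finitely many times other than the $T_k$. For every $v$, $\mu_v(f)$ is the integral of $f$ against the product of the transition densities of (1), with each $x_{T_k}$ ranging over $\{z:L_kz=v_k\}$.*

The normalisation is the one obtained in its proof. There the bridge carries the drift $b$, and the weight has the factor $\exp\{-\sum_k\int z^{k*}A^kL_kb\,dt/(T_k-t)\}$ in place of $G^b$. Girsanov's theorem for a bounded drift converts one form into the other. By continuity of the transition densities and Aronson's bounds [1], $v\mapsto\mu_v(f)$ is then a continuous density of $\nu_f$.

### Shifted paths

In the next two lemmas $b$ is admissible, $B_p<\infty$, and
$$p\ge2,\qquad\text{or}\qquad N=1\text{ and }p\ge1.\tag{4}$$
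Note that $p>M$ implies (4). The constants depend on $b$ only through $p$ and a bound on $B_p$.

**Lemma 1.** *Let $0<\eta<1/8$. There are $C,\ell_0>0$ such that, for $\ell\le\ell_0$ and $e\in[-\ell,\ell]^M$, one can find a process $x'$ and an event $\Theta$ with the following properties.*

*(a) $\mathbb P(\Theta^c)\le C\ell^{p(1-5\eta)}$.*

*(b) On $\Theta$, $\|x'-x\|\le\ell^{1/2}$ and $|V(x')-V(x)-e|\le\ell^{1+\eta}$.*

*(c) $\mathbb E[F(x')\mathbf 1_\Theta]\le(1+\ell^\eta)\,\mathbb E[F(x)]$ for all measurable $F\ge0$.*

Comparing the probability in (a) with the volume $\ell^M$ of a cube produces the threshold $p=M$.

**Lemma 2.** *(i) If $p>M$, there are $C,\eta>0$ such that each $\nu_f$, $f\in\mathcal F$, has a density $q_f\le C$ with $|q_f(v)-q_f(v')|\le C|v-v'|^\eta$.*

*(ii) If $p\le M$, then for all $v$ outside a set of dimension at most $M-p$,*
$$\limsup_{\ell\to0}\bar\nu(v,\ell)<\infty,\qquad \lim_{R\to\infty}\limsup_{\ell\to0}\bar\nu_{1-\psi_R}(v,\ell)=0.\tag{5}$$

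### The formula for local functions

Call $f$ *local* if some bounded admissible drift coincides with $b$ along every path on which $f\neq0$. Functions with bounded support are local.

**Lemma 3.** *Let $b$ be admissible, and let $f\ge0$ be bounded, Lipschitz and local. Then $v\mapsto\mu_v(f)$ is a finite continuous density of $\nu_f$.*

Thus $\rho(v)=\sup_R\mu_v(\psi_R)$ is a lower semicontinuous density of $V$, and $\mathcal S$ is a Lebesgue-null $G_\delta$ set.

Let $v\in\mathcal S$. Then $\bar\nu(v,\ell)\to\infty$, while $\bar\nu_{\psi_R}(v,\ell)$ has a finite limit. The laws $\mathscr L(x\mid V\in Q(v,\ell))$ therefore give vanishing mass to every bounded set of paths. In particular, no version of the conditional law is weakly continuous at $v$. Also, by the law of large numbers, the Monte Carlo estimator $\sum_if(y^i)W^i/\sum_iW^i$ tends to $0$ almost surely for every bounded $f$ with bounded support.

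## 3 Results in the case of unbounded drift

### Case where $b$ has moments

**Theorem 1.** *Let $b$ be admissible with $B_p<\infty$.*

*(i) If $p>M$, every $v$ is regular. Moreover $\rho$ is bounded, and there are $C,\eta>0$ such that $|\mu_v(f)-\mu_{v'}(f)|\le C|v-v'|^\eta$ for all $f\in\mathcal F$.*

*(ii) If $p\le M$ and (4) holds, the values that are not regular form a set of dimension at most $M-p$.*

*Proof.* Let $f\in\mathcal F$, so that $f\psi_R/2\in\mathcal F$.

(i) By Lemmas 2 and 3, $\mu_v(f\psi_R)=q_{f\psi_R}(v)$ for every $v$. As $R\to\infty$, these densities converge to $q_f$ in $L^1$. They have a common Hölder bound, so they converge uniformly. Hence $\mu_v(f)=q_f(v)=\lim_{\ell\to0}\bar\nu_f(v,\ell)$. This proves all the claims, since $\mathcal F$ determines weak convergence.

(ii) Let $v$ satisfy (5). Lemma 3 gives $\bar\nu_{f\psi_R}(v,\ell)\to\mu_v(f\psi_R)$. With $f=1$, the first part of (5) yields $\rho(v)<\infty$. The second part lets us send $R$ to infinity, so that $\bar\nu_f(v,\ell)\to\mu_v(f)$. ∎

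For the converse statements we assume
$$\sigma=I_n,\qquad u=0,\qquad \textstyle\bigcap_k\ker L_k\ne\{0\}.\tag{A}$$
After a rotation, $x=(H,Z)\in\mathbb R\times\mathbb R^{n-1}$, and the $L_k$ act on $Z$ only.

**Theorem 2.** *Assume (A).*

*(i) There is a smooth admissible drift with $B_M<\infty$ and $0\in\mathcal S$.*

*(ii) For each $1\le p<M$, there is a smooth admissible drift with $B_p<\infty$ for which $\mathcal S$ is a dense $G_\delta$ set of dimension at least $M-p$.*

*Proof.* The hidden coordinate will select a rare level $j$ and keep it. The level then determines how tightly $Z$ is concentrated at every observation time.

*The hidden coordinate.* Let $\xi=4^j$ with probability $\pi_j=c_0e^{-8^j}$, $j\ge1$, and let $\bar w$ be an independent real Brownian motion. The function
$$\Lambda(t,h)=\sum_j\pi_j\exp(4^jh-16^jt/2)$$
is smooth on $[0,T]\times\mathbb R$. Put $\beta=\partial_h\log\Lambda$. The law of $(\bar w_t+\xi t)_{t\le T}$ has density $\Lambda(T,\omega_T)$ with respect to Wiener measure. By Girsanov's theorem and pathwise uniqueness, the solution of $dH=\beta(t,H)dt+dw^1$ has this law and does not explode.

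To compute expectations, realise $H_t=\bar w_t+\xi t$. Then $\beta(t,H_t)=\mathbb E[\xi\mid H_t]$, which has moments of all orders, bounded in $t$.

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[\frac34,\frac54]$ and supported in $[\frac12,\frac32]$. Set
$$\chi_j(t,h)=\chi\Big(\frac h{4^jt}\Big),\qquad\Gamma_j=\{\chi_j(t,H_t)=1\text{ for all }t\in[2\Delta,T]\}.\tag{6}$$
The $\chi_j$ have disjoint supports for $t\ge\Delta$. The event $E_j=\{\|\bar w\|>4^j\Delta/2\}$ has probability at most $4e^{-c16^j}$. Outside $E_j$ we have $|H_t/t-\xi|\le4^j/4$ for all $t\ge2\Delta$. Hence, for large $j$ and $t\ge2\Delta$,
$$\pi_j/2\le\mathbb P(\Gamma_j)\le2\pi_j,\qquad\{\chi_j(t,H_t)\ne0\}\subset\Gamma_j\cup E_j.\tag{7}$$
All sums over $j$ below start at a sufficiently large index.

*Proof of (i).* Put $s_j=\pi_j^{2/M}$. Let $\theta_j$ be smooth and supported in $[s_j,2\Delta]$, with $0\le\theta_j(s)\le1/s$ and $\theta_j(s)=1/s$ on $[2s_j,\Delta]$. Give $Z$ the drift $-\kappa(t,H)Z$, where
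$$\kappa(t,h)=\sum_{j,k}\chi_j(t,h)\,\theta_j(T_k-t).$$
The sum is locally finite and the equation is linear in $Z$, so the full drift is smooth and admissible.

Given $H$, the vector $Z_t$ is centred Gaussian with covariance $\Sigma_tI$, where $\dot\Sigma=1-2\kappa\Sigma$. In particular $\Sigma_t\le T$. Write $s=T_k-t$. On $\Gamma_j$ we have $\frac d{dt}(\Sigma_t/s^2)=1/s^2$ for $s\in[2s_j,\Delta]$, which gives $\Sigma_t\le s+Ts^2/\Delta^2$ there. Since $\dot\Sigma\le1$, it follows that
$$\Sigma_t\le C\max(s,s_j)\qquad\text{on }\Gamma_j,\text{ for }0\le s\le2\Delta.\tag{8}$$
By (7) and (8), for $0<s\le2\Delta$,
$$\mathbb E|\kappa(t,H_t)Z_t|^M\le Cs^{-M/2}\sum_{j:\,s_j\le s}\pi_j+C\sum_js_j^{-M}e^{-c16^j}\le C.$$
Here we used $\pi_j=s_j^{M/2}$ and $\pi_{j+1}\le\pi_j/2$. At all other times $\kappa=0$. Thus $B_M<\infty$.

On $\Gamma_j$, each coordinate of $V$ has conditional variance at most $Cs_j$. By Hadamard's inequality, the conditional density of $V$ at $0$ is at least $cs_j^{-M/2}=c/\pi_j$. The $\Gamma_j$ are disjoint, so Lemma 4 of the appendix gives
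$$\rho(0)\ge c\sum_j\mathbb P(\Gamma_j)/\pi_j=\infty.$$

*Proof of (ii).* Put $\ell_j=(j^2\pi_j)^{1/p}$ and $\delta_j=\ell_j(j/\pi_j)^{1/M}$. Then
$$\frac{\log\delta_j}{\log\ell_j}\to1-\frac pM,\qquad\mathbb P(\Gamma_j)(\delta_j/\ell_j)^M\ge j/2.$$
Lemma 5 of the appendix provides a drift $\gamma$ for $Z$ for which $\mathcal S$ has the required properties. By (7),
$$\mathbb E|\gamma_t(x_t)|^p\le C\sum_j\pi_j\ell_j^{-p}\le C\sum_jj^{-2}.\qquad∎$$

### Case where $b$ has prescribed growth

Let $g:[1,\infty)\to[1,\infty)$ be such that $g(r)/r$ is nondecreasing; in particular $g(r)\ge r$. Consider drifts that satisfy
$$|b_t(z)|\le Kg(1+|z|)\quad\text{for some constant }K.\tag{9}$$
Osgood's condition $\int_1^\infty dr/g(r)=\infty$ excludes explosion. The condition that governs (2) is
$$\lim_{R\to\infty}\int_{\sqrt{\log R}}^R\frac{dr}{g(r)}=\infty.\tag{10}$$

**Theorem 3.** *(i) If (10) holds, then every $v$ is regular for every admissible drift satisfying (9).*

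*(ii) Suppose that (10) fails and (A) holds. For every $d<M$, there is a smooth admissible drift satisfying (9) for which $\mathcal S$ is a dense $G_\delta$ set of dimension at least $d$.*

For example, let $\log_i$ be the $i$-fold logarithm, and put $g_k(r)=r\prod_{i=1}^k\max(1,\log_ir)$, with undefined factors read as $1$. For finite $k$ and large $R$, the integral in (10) equals $\log_{k+1}R-\log_{k+1}\sqrt{\log R}$, which tends to infinity. For $k=\infty$, the integral of $1/g_\infty$ between consecutive terms of $1,e,e^e,\dots$ equals $1$. So $g_\infty$ satisfies Osgood's condition, but the integral in (10) stays below $3$.

*Proof.* (i) Put $X=1+\|x\|$ and $\zeta=1+|u|+\|\int_0^\cdot\sigma\,dw\|$. The variable $\zeta$ has Gaussian tails, and
$$1+|x_t|\le\zeta+K\int_0^tg(1+|x_s|)\,ds.$$
Bihari's inequality gives $\int_\zeta^Xdr/g\le KT$.

Fix $0<\epsilon<1$. If $\log X\ge\max(1,\epsilon\zeta^2)$, then $g(r)\ge r$ yields
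$$\int_{\sqrt{\log X}}^X\frac{dr}{g(r)}\le\frac12\log\frac1\epsilon+KT.$$
By (10), this bounds $X$ by a constant. Hence $X\le C_\epsilon+e^{\epsilon\zeta^2}$ for every $\epsilon$, and $X$ has all moments.

Since $g(s)/s$ is nondecreasing, $\int_r^{\exp r^2}ds/g(s)\le r^3/g(r)$. So (10) also gives $g(r)\le r^3$ for large $r$. Thus $B_p<\infty$ for all $p$, and Theorem 1 applies.

(ii) Take $R_j\to\infty$ and $r_j=\sqrt{\log R_j}$ such that $\int_{r_j}^{R_j}dr/g$ is bounded. Choose $\alpha,\epsilon\in(0,1)$ with $\alpha M\ge d$ and $\epsilon^2/\Delta<M(1-\alpha)$. After passing to a subsequence, $\epsilon r_1\ge2$ and $\epsilon r_{j+1}\ge6R_j$.

Let $I_j=[\epsilon r_j,3R_j]$. Since $g(r)\ge r$, there is $K$ such that $\int_{I_j}dr/g<K\Delta$ for all $j$. Choose a smooth $\beta$ such that

- $0\le\beta(h)\le Kg(1+|h|)$ everywhere;
- $\beta\ge Kg$ on each $I_j$;
- $\beta=0$ at distance at least $1$ from $\bigcup_jI_j$.

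One obtains it by smoothly averaging $Kg$ over $[h,h+1]$ and cutting off.

Let $dH=\beta(H)dt+dw^1$. Then $H\ge w^1$. The drift vanishes on $[3R_j+1,6R_j-1]$, so
$$\|w^1\|\le R_j/4\quad\Longrightarrow\quad\sup_tH_t\le3R_j+1+2\|w^1\|\le4R_j.$$
In particular $H$ does not explode.

Consider the event
$$w^1_\Delta\ge\epsilon r_j+1,\qquad\sup_{t\ge\Delta}|w^1_t-w^1_\Delta|\le1,\qquad\|w^1\|\le R_j/4.$$
For large $j$ its probability is at least $e^{-\epsilon^2r_j^2/\Delta}=R_j^{-\epsilon^2/\Delta}$. On this event, $Y_t=H_t-(w^1_t-w^1_\Delta)-1$ is nondecreasing for $t\ge\Delta$, with $Y_\Delta\ge\epsilon r_j$ and $Y\le H\le Y+2$. As long as $Y\le2R_j$, we have $H\in I_j$, and so $\dot Y\ge Kg(Y)$. The choice of $K$ forces $Y_{2\Delta}\ge2R_j$. Therefore $H_t\in[2R_j,4R_j]$ throughout $[2\Delta,T]$.

Take smooth functions $\chi_j(h)\in[0,1]$, equal to $1$ on $[2R_j,4R_j]$ and supported in $[R_j,5R_j]$. Apply Lemma 5 with $\ell_j=1/R_j$ and $\delta_j=\ell_j^\alpha$. Its hypothesis holds because
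$$\mathbb P(\Gamma_j)(\delta_j/\ell_j)^M\ge R_j^{M(1-\alpha)-\epsilon^2/\Delta}\to\infty.$$
The resulting drift of $Z$ is bounded by $C\sum_jR_j\chi_j(h)\le C|h|$, so (9) holds. ∎

### Case where $b$ is a polynomial

**Theorem 4.** *In system (3), observe $Z$ at the times $T_1,\dots,T_N$. Put*
$$\lambda=\sup\Big\{2\sum_k\int_0^{T_k}\phi^2dt\ :\ \phi(0)=0,\ \int_0^T\dot\phi^2dt=1\Big\}.$$
*If $\lambda<1$, every $v$ is regular. If $\lambda\ge1$, then $0\in\mathcal S$.*

For $N=1$ we have $\lambda=8T^2/\pi^2$, so the critical horizon is $\pi/\sqrt8$. For $T_k=kT/N$, a linear $\phi$ gives $\lambda\ge(N+1)^2T^2/(6N)$. Thus on any horizon, (2) fails at $v=0$ once there are enough equally spaced observations. For $T=1$, four suffice.

*Proof.* Put $I_t=\int_0^tU^2ds$. Then $H_t=e^{I_t}\Phi_t$, where $\Phi_t=1+\int_0^te^{-I_s}dw^2_s$. Given $U$, the process $\Phi$ is a Brownian motion started at $1$ and run for a time at most $T$.

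By Lemma 4, the conditional density of $V$ given $(U,H)$ is largest at $0$, where it equals
$$\Pi=\prod_k(2\pi S_k)^{-1/2},\qquad S_k=\int_{T_{k-1}}^{T_k}\exp\Big(-2\int_t^{T_k}H^2ds\Big)dt.$$
By the same lemma, it suffices to show that $\mathbb E\Pi<\infty$ if and only if $\lambda<1$.

We use the classical diagonalisation of quadratic Wiener functionals [5]. There are an orthonormal basis $(\phi_i)$ of the Cameron–Martin space and independent standard normal variables $\xi_i$ such that
$$U=\sum_i\xi_i\phi_i,\qquad J:=\sum_kI_{T_k}=\frac12\sum_i\lambda_i\xi_i^2,$$
where $\lambda=\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum_i\lambda_i<\infty$.

Suppose $\lambda<1$. We have $S_k\ge c/(1+\sup_{t\le T_k}H_t^2)$, so $\Pi\le Ce^J(1+\|\Phi\|)^N$. Conditioning on $U$ gives
$$\mathbb E\Pi\le C\,\mathbb Ee^J=C\prod_i(1-\lambda_i)^{-1/2}<\infty.$$

Suppose $\lambda\ge1$. Put $\delta=\min(\Delta,\|U\|^{-2})$ and $h_k=\frac12e^{I_{T_k}-1}$. Given $U$, the event $\{\inf\Phi\ge\frac12\}$ has probability at least $c$. On it, $H\ge h_k$ on $[T_k-\delta,T_k]$. If also $\delta h_1\ge1$, then
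$$S_k\le\frac1{2h_k^2}+Te^{-2\delta h_k^2}\le Ch_k^{-2}\qquad\text{for all }k.$$
Therefore
$$\mathbb E\Pi\ge c\,\mathbb E[e^J\mathbf 1_{\delta h_1\ge1}]\ge c\,\mathbb E[e^{\xi_1^2/2}\mathbf 1_{\delta h_1\ge1}].$$
The $C^1$ function $\phi_1$ solves $\lambda\ddot\phi_1=-2\,\#\{k:T_k\ge t\}\,\phi_1$, so it cannot vanish identically on $[0,T_1]$. Fix $(\xi_i)_{i\ge2}$ and let $\xi_1\to\infty$. Then $I_{T_1}\ge c\xi_1^2$ eventually, while $\|U\|=O(\xi_1)$. Hence $\delta h_1\ge1$ for all large $\xi_1$, and the Gaussian integral over $\xi_1$ diverges. ∎

Two cases are not settled here: the upper bound on the dimension when $N\ge2$ and $p<2$, and sharpness when $\bigcap_k\ker L_k=\{0\}$.

## Appendix

**Proof of Lemma 1.** Put $s=\ell^{2-4\eta}$, and take $\ell$ small, in particular so that $s<\Delta$.

We shall choose an adapted process $h$ with $\int_0^T|h|^2dt\le\ell^{3\eta}$. Let
$$w'=w+\int_0^\cdot h\,dt,\qquad\mathcal E=\exp\Big(-\int_0^Th^*dw-\frac12\int_0^T|h|^2dt\Big),$$
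and let $x'$ solve (1) driven by $w'$. Under $\mathcal E\cdot\mathbb P$, the pair $(x',w')$ has the original law of $(x,w)$.

By the exponential martingale inequality, the event $\Theta_0=\{\int_0^Th^*dw\le\ell^\eta/2\}$ satisfies $\mathbb P(\Theta_0^c)\le\exp(-\ell^{-\eta}/8)$. On $\Theta_0$ we have $\mathcal E^{-1}\le1+\ell^\eta$. Hence
$$\mathbb E[F(x',w')\mathbf 1_{\Theta_0}]\le(1+\ell^\eta)\,\mathbb E[F(x,w)]\qquad(F\ge0).\tag{11}$$
So (c) holds for any $\Theta\subset\Theta_0$. It remains to choose $h$ and $\Theta$.

*Case $p\ge2$.* Let $\mathcal J$ be the union of the windows $[T_k-s,T_k+s]\cap[0,T]$. Set $D=0$ outside $\mathcal J$. In the $k$-th window, start $D$ at $0$ and solve
$$dD_t=\big(\sigma_t(x_t+D_t)-\sigma_t(x_t)\big)dw_t+\vartheta_t\,dt,\qquad
\vartheta_t=\begin{cases}L_k^*e_k/s,&t\le T_k,\\-D_t/(T_k+s-t),&t>T_k.\end{cases}$$

Fix any $q\ge2$. On the first half of the window, the Burkholder and Gronwall inequalities give
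$$\big\|\sup|D|\big\|_{L^q}\le C_q\ell,\qquad\|D_{T_k}-L_k^*e_k\|_{L^q}\le C_q\ell\sqrt s.\tag{12}$$
On the second half, $Y_t=D_t/(T_k+s-t)$ is a local martingale whose diffusion coefficient is bounded by $C|Y_t|$. The same inequalities give $\|\sup|Y|\|_{L^q}\le C_q\ell/s$. Thus $D$ returns continuously to $0$ at $T_k+s$ for $k<N$, and
$$\big\|\sup_{[0,T]}|D|\big\|_{L^q}\le C_q\ell,\qquad\Big\|\int_{\mathcal J}|\vartheta|^2dt\Big\|_{L^q}\le C_q\ell^2/s=C_q\ell^{4\eta}.\tag{13}$$

Put $\tilde x=x+D$ and
$$\tilde h=\sigma(\tilde x)^{-1}\big(b(x)-b(\tilde x)+\vartheta\big)\mathbf 1_{\mathcal J}.$$
Then $\tilde x$ solves (1) driven by $w+\int\tilde h\,dt$. Let $\tau$ be the first time at which $\int_0^t|\tilde h|^2$ reaches $\ell^{3\eta}$, with $\tau=\infty$ if it never does. Take $h=\tilde h\mathbf 1_{[0,\tau]}$. By pathwise uniqueness, $x'=\tilde x$ up to time $\tau$.

If $\tau\le T$, then one of
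$$\int_{\mathcal J}|b(x)|^2dt,\qquad\int_{\mathcal J}|b(x')|^2dt,\qquad\int_{\mathcal J}|\vartheta|^2dt$$
exceeds $c\ell^{3\eta}$. By the Jensen and Markov inequalities, the first does so with probability at most $CB_p(s\ell^{-3\eta})^{p/2}\le C\ell^{p(1-5\eta)}$. By (11), the second obeys a bound of the same form. By (13), the third does so with probability smaller than any power of $\ell$.

Let $\Theta$ be the event on which $\Theta_0$ holds, $\tau>T$, $\|D\|\le\ell^{1/2}$ and $|V(D)-e|\le\ell^{1+\eta}$. By (12) and (13), the last two conditions fail with probability smaller than any power of $\ell$. This gives (a) and (b).

*Case $N=1$, $p\ge1$.* Let $\bar\sigma=\sigma_{T-s}(x_{T-s})$ and $h=s^{-1}\bar\sigma^{-1}L_1^*e\,\mathbf 1_{[T-s,T]}$. Put
$$r(x,w)=\sup_{T-s\le t\le T}|x_t-x_{T-s}-\bar\sigma(w_t-w_{T-s})|.$$
On $[T-s,T]$, the drift contributes at most $B_p^{1/p}s$ in $L^p$, and the oscillation of $x$ is $O(\sqrt s)$ in $L^p$. Since $\sigma$ is Lipschitz, Burkholder's inequality gives $\|r(x,w)\|_{L^p}\le Cs$.

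Let $\Theta$ be the part of $\Theta_0$ on which $r(x,w)$ and $r(x',w')$ are both at most $\ell^{1+\eta}/2$. Markov's inequality and (11) give (a). On $\Theta$, the difference $x'_t-x_t$ is within $\ell^{1+\eta}$ of $L_1^*e\,(t-T+s)_+/s$, which gives (b). ∎

**Proof of Lemma 2.** Let $Q$ be a cube, and let $Q'$ be the cube $Q+e$ enlarged by $\ell^{1+\eta}$ on each side. For $f\in\mathcal F$, Lemma 1 gives
$$\nu_f(Q)\le\nu_f(Q')+3\ell^\eta\nu(Q')+\mathbb P(V\in Q,\ \Theta^c).\tag{14}$$

Take $Q=Q(v,\ell)$, and let $e$ run over the $2^M$ vectors with coordinates $\pm(\ell/2+2\ell^{1+\eta})$. The resulting cubes $Q'$ are disjoint and lie in $Q(v,2\ell+6\ell^{1+\eta})$. Starting from a small $\ell_0$, define $\ell_j$ by $\ell_{j-1}=2\ell_j+6\ell_j^{1+\eta}$, so that $2\le\ell_{j-1}/\ell_j\le8$. Summing (14) over $e$ yields
$$\bar\nu_f(v,\ell_j)\le\bar\nu_f(v,\ell_{j-1})+C\ell_j^\eta\,\bar\nu(v,\ell_{j-1})+\ell_j^{-M}\mathfrak e_j(Q(v,\ell_j)).\tag{15}$$
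Here $\mathfrak e_j$ is a measure, independent of $v$ and $f$, of mass at most $C\ell_j^{p(1-5\eta)}$. Put $d=M+\eta-p(1-5\eta)$.

(i) Choose $\eta$ so that $d\le0$. The last term of (15) is then at most $C\ell_j^\eta$. Since $\sum_j\ell_j^\eta<\infty$, taking $f=1$ shows that $\bar\nu(v,\ell_j)$ is bounded in $v$ and $j$. So $\nu$ has a bounded density.

The volume of $Q'\setminus(Q+e)$ is at most $C\ell^{M+\eta}$. Applying (14) in both directions now gives
$$|\bar\nu_f(v,\ell)-\bar\nu_f(v+e,\ell)|\le C\ell^\eta\qquad\text{for }e\in[-\ell,\ell]^M.$$
The number $\bar\nu_f(v,2\ell)$ is the mean of $\bar\nu_f(v+e,\ell)$ over $e\in\{\pm\ell/2\}^M$. Hence $|\bar\nu_f(v,2\ell)-\bar\nu_f(v,\ell)|\le C\ell^\eta$. It follows that $\bar\nu_f(\cdot,2^{-j})$ converges uniformly, at rate $2^{-j\eta}$, to a density $q_f$. Choosing $2^{-j}$ comparable to $|v-v'|$ gives the Hölder bound.

(ii) Let $F_j=\{v:\mathfrak e_j(Q(v,\ell_j))>\ell_j^{M+\eta}\}$. A maximal family of disjoint cubes of side $\ell_j$ centred in $F_j$ has at most $C\ell_j^{-d}$ members, and the doubled cubes cover $F_j$. Hence $\limsup_jF_j$ has dimension at most $d$.

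Let $v$ lie outside this set. Then (15) with $f=1$ shows that $\bar\nu(v,\ell_j)$ is bounded. For general $f\in\mathcal F$ it then gives
$$\bar\nu_f(v,\ell_j)\le\bar\nu_f(v,\ell_i)+C_v\ell_i^\eta\qquad(j\ge i\ge i_0(v)).$$
Take $f=1-\psi_R$, let $R\to\infty$, and then let $i\to\infty$. Consecutive scales are comparable, so (5) follows. Finally, $d\to M-p$ as $\eta\to0$. ∎

**Proof of Lemma 3.** By scaling, assume $f\in\mathcal F$. By pathwise uniqueness and locality of stochastic integrals, replacing $b$ by a bounded drift as in the definition changes neither $\nu_f$ nor $\mu_v(f)$. So let $b$ be bounded. Lemma 2(i) applies, and we must show that $\mu_v(f)=q_f(v)$ for every $v$. We use twice that $L^1$ convergence under a common Hölder bound is uniform.

First let $b\in C_b^{1,2}$. Compose $f$ with polygonal interpolation on finer and finer grids that avoid the $T_k$, keeping the interpolated path constant near the two ends. This gives $f_j\in\mathcal F$ with $f_j\to f$ pointwise. Theorem M gives $\mu_v(f_j)=q_{f_j}(v)$, and also shows that $\mu_v$ is finite. We pass to the limit on both sides.

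For a general bounded admissible $b$, mollify in time and space. This gives uniformly bounded $b^j\in C_b^{1,2}$ such that $b^j_t\to b_t$ everywhere, for almost every $t$. Then $G^{b^j}\to G^b$ in probability, both along $y$ and along the driftless diffusion. By Scheffé's lemma, the laws of the solutions of (1) converge in total variation. Hence $q^{b^j}_f\to q_f^b$ uniformly. Moreover,
$$\mathbb E[\varphi\,(G^{b^j})^2]\le C\,\mathbb E[\varphi\,G^{2b^j}]=C\,q_1^{2b^j}(v)\le C.$$
So the $G^{b^j}$ are uniformly integrable under the finite measure $\varphi\cdot\mathbb P$, and $\mu^{b^j}_v(f)\to\mu^b_v(f)$. ∎

**Lemma 4.** *Let $\sigma=I_n$, let $b$ be admissible, and write $x=(Y,Z)$. Suppose that $Y$ solves an equation not involving $Z$, that $Z_0=0$, that $Z$ has drift $-\kappa(t,Y_t)Z_t$ with $\kappa\ge0$ scalar and continuous, and that the $L_k$ act on $Z$ only. Given $Y$, the vector $V$ has a centred Gaussian density $\mathfrak g_Y$, and*
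$$\mathfrak g_Y(v)\le\mathfrak g_Y(0)\le\prod_k(2\pi S_k)^{-m_k/2},\qquad S_k=\int_{T_{k-1}}^{T_k}e^{-2\int_t^{T_k}\kappa\,ds}dt.$$
*The second inequality is an equality if $Z$ is scalar. Moreover $\rho(v)=\mathbb E\,\mathfrak g_Y(v)$ for every $v$. If $\rho(0)<\infty$, every $v$ is regular.*

*Proof.* Given $Y$, the process $Z$ is centred Gaussian. Given also its past up to $T_{k-1}$, the vector $L_kZ_{T_k}$ has covariance $S_kI_{m_k}$. Conditioning only on the earlier observations gives a covariance at least as large, and the same one if $Z$ is scalar. This proves the bounds.

The law of $Z$ given $Y$ and $V=v$ is Gaussian, with mean linear in $v$ and covariance independent of $v$. For $f\in\mathcal F$, the function
$$v\mapsto\mathbb E\big[\mathfrak g_Y(v)\,\mathbb E[f(x)\mid Y,V=v]\big]\tag{16}$$
is a density of $\nu_f$. If $f$ has bounded support, then (16) is continuous by dominated convergence, because $S_k$ is bounded below when $\|Y\|$ is bounded. By Lemma 3, it equals $\mu_v(f)$. Monotone convergence extends this identity to all $f\in\mathcal F$.

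If $\rho(0)<\infty$, then $\mathfrak g_Y(0)$ is an integrable dominating function. So (16) is continuous for every $f\in\mathcal F$, and every $v$ is regular. ∎

**Lemma 5.** *Assume (A). Let $\beta$ be smooth and such that $dH=\beta(t,H)dt+dw^1$ does not explode. Let $\chi_j:[\Delta,T]\times\mathbb R\to[0,1]$ be smooth, with disjoint supports, only finitely many of which meet any bounded set. Define $\Gamma_j$ from $\chi_j$ as in (6). Suppose that*
$$\ell_j\to0,\qquad\frac{\log\delta_j}{\log\ell_j}\to\alpha\in(0,1),\qquad\mathbb P(\Gamma_j)(\delta_j/\ell_j)^M\to\infty.$$
*Then there is a smooth $\gamma$, zero for $t\le2\Delta$ and bounded by $C\sum_j\chi_j/\ell_j$, such that $b=(\beta,\gamma)$ is admissible and $\mathcal S$ is a dense $G_\delta$ set of dimension at least $\alpha M$.*

*Proof. Step 1: one well.* Let $dY=-\tanh Y\,dt+d\bar w$ on $\mathbb R$. Suppose that $D$ is large, $|Y_0|\le D/2$ and $D+1\le t\le e^{D/2}$. We claim that, with an absolute constant $c$,
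$$\mathbb P\big(Y_t\in dz,\ \sup_{[0,t]}|Y|<D\big)\ge c\,dz\qquad\text{on }[-1,1].\tag{17}$$

The generator sends $\cosh$ to $1/\cosh-\frac12\cosh\le1-\frac12\cosh$. Hence $\mathbb E\cosh Y_{t-1}\le3$, and
$$\mathbb P\big(\sup_{[0,t]}|Y|\ge D\big)\le\frac{\cosh(D/2)+t}{\cosh D}.$$
So with probability at least $\frac12$, the path stays in $(-D,D)$ until time $t-1$ and $|Y_{t-1}|\le3$.

On the last unit of time, the density of the law of $Y$ with respect to Brownian motion is
$$\frac{\cosh Y_{t-1}}{\cosh Y_t}\exp\Big(\frac12\int_{t-1}^t(\cosh^{-2}Y-\tanh^2Y)\,ds\Big).$$
It is bounded below when $|Y_t|\le1$. The time-one density of Brownian motion killed outside $(-4,4)$ is bounded below on $[-3,3]\times[-1,1]$. This proves (17).

*Step 2: a lattice of wells.* Let $\gamma_j$ be smooth and $\delta_j$-periodic on $\mathbb R$, with $|\gamma_j|\le1/\ell_j$ and
$$\gamma_j(z)=-\ell_j^{-1}\tanh(z/\ell_j)\qquad\text{for }|z|\le\delta_j/3.$$
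Apply it to vectors coordinatewise. Let $\theta_j$ be smooth with values in $[0,1]$, equal to $1$ on $[0,\Delta]$ and supported in $[-\ell_j^2,\Delta+\ell_j^2]$. Summing over large $j$, put
$$\gamma_t(h,z)=\sum_{j,k}\chi_j(t,h)\,\theta_j(T_k-t)\,L_k^*\gamma_j(L_kz).$$
The drift $b$ is bounded on each strip $\{|h|\le R\}$. Thus $b$ is admissible and $\psi_R(H)$ is local.

Let $q=(q_k)\in\delta_j\mathbb Z^M$ lie in a fixed bounded set, with $j$ large. Condition on a path of $H$ in $\Gamma_j$, and suppose that $|Z_{T_{k-1}}|\le C_{k-1}$.

On $[T_{k-1},T_k-\Delta]$, the drift acts for a time at most $2\ell_j^2$. It therefore moves $Z$ by $O(\ell_j)=o(\delta_j)$. Considering the Brownian increment, we see that with probability at least $c\delta_j^{m_k}$, the vector $Z_{T_k-\Delta}$ is bounded by a constant and each coordinate of $L_kZ_{T_k-\Delta}-q_k$ has modulus at most $\delta_j/6$.

On $[T_k-\Delta,T_k]$, the coordinates of $L_kZ$ evolve independently, and the component of $Z$ in $\ker L_k$ is an independent Brownian motion. Rescale each coordinate of $L_kZ-q_k$ and apply (17) with $D=\delta_j/(3\ell_j)$ and $t=\Delta/\ell_j^2$. The conditions on $D$ and $t$ hold because $0<\alpha<1$. For a suitable constant $C_k$ we obtain, conditionally on $H$ and on the past at time $T_{k-1}$,
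$$\mathbb P\big(L_kZ_{T_k}\in dz,\ |Z_{T_k}|\le C_k\big)\ge c(\delta_j/\ell_j)^{m_k}dz\qquad\text{on }q_k+[-\ell_j,\ell_j]^{m_k}.$$

Iterate over $k$ and integrate against $\psi_R(H)\mathbf 1_{\Gamma_j}$. By Lemma 3, the resulting lower bound on the density $\mu_v(\psi_R(H))$ holds at every point of $Q(q,2\ell_j)$. Letting $R\to\infty$ gives
$$\rho(v)\ge c\,\mathbb P(\Gamma_j)(\delta_j/\ell_j)^M\qquad\text{for }v\in Q(q,2\ell_j),$$
where $c$ does not depend on $j$.

*Step 3: the exceptional set.* By Step 2, $\mathcal S$ contains every point that is within $\ell_j$ of $\delta_j\mathbb Z^M$ for infinitely many $j$. By Baire's theorem, $\mathcal S$ is dense.

For the dimension we use the mass transference principle [2, Theorem 2]. Let $r_i\to0$ and $0<d<M$, and suppose that almost every point of $\mathbb R^M$ lies in infinitely many balls $B(q_i,r_i^{d/M})$. The principle states that the points lying in infinitely many $B(q_i,r_i)$ then form a set of infinite $d$-dimensional Hausdorff measure.

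Apply it to the balls of radius $\ell_j$ centred on $\delta_j\mathbb Z^M\cap[-j,j]^M$. Its hypothesis holds for every $d<\alpha M$, since then $\ell_j^{d/M}/\delta_j\to\infty$. ∎
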